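\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\bP}{\mathbf P}
\newcommand{\bI}{\mathbf I}
\newcommand{\ev}{\mathbf e}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\sw}{\mathsf w}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
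\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exponentially Many Windows of Well-posedness for Infinite Horizon Indefinite Mean-Field Linear Quadratic Problems with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an infinite horizon mean-field linear-quadratic problem with jumps, constant coefficients, $n$ states and $m$ controls. The cost carries a weight $e^{2Ks}$, with $K$ below the dissipation threshold of the state equation. Under a positive definiteness condition, Wei, Xu and Yu obtained solvability on an interval of values of $K$. We drop this condition and count the connected components, or windows, of the set of $K$ for which the cost is uniformly convex. For $n\ge40$ and $m\le n$, the largest possible number of windows lies between $2^{cmn\exp(-C\sqrt{\log m})}$ and $2^{Cmn}$, with absolute constants $c,C>0$. It is $2^{\Theta(mn)}$ when $m\le n^{c/\log\log n}$. Without noise it is at most $32n^2$. In our examples definiteness fails through a single diagonal entry of the state weight, and the windows we count are separated by values of $K$ at which the infimum of the cost is $-\infty$. Exponentially many windows already occur with one scalar Brownian motion and one control, or with two controls and no mean-field terms. Consequently, no imaginary-axis eigenvalue test for a matrix that is affine in $K$ and of subexponential size characterizes uniform convexity for all stochastic problems.
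\end{abstract}

\noindent{\bf Keywords:} infinite horizon, mean-field SDE with jumps, indefinite linear-quadratic control, exponential weight, uniform convexity, induced matchings

\smallskip
\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 60H10

\section{Introduction}

The subject of this paper is the dependence of an infinite horizon linear quadratic (LQ) problem on the exponential weight in its cost. We work in the framework of Wei, Xu and Yu \cite{WXY}, with constant coefficients. On a complete probability space, let $\mathbb F=\{\mathcal F_t\}_{t\ge0}$ be the augmented filtration of the following independent objects:

(i) a standard Brownian motion $(W_1,\dots,W_d)$, with $d\ge1$;

(ii) Poisson random measures $\mu_1,\dots,\mu_l$ on $\R^+\times E$, $E=\R^l\setminus\{0\}$, with L\'evy measures $\rho_j$ and compensated versions $\widetilde\mu_j$.

The state $x(\cdot)\in\R^n$ starts from $x(t)=x_t\in L^2_{\mathcal F_t}(\Omega;\R^n)$. Under a control $u(\cdot)\in\R^m$ it solves the mean-field stochastic differential equation (SDE)
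\begin{equation}\label{state}
\begin{aligned}
\dd x={}&\big(Ax+\bar A\E[x]+Bu+\bar B\E[u]\big)\dd s
+\sum_{i=1}^d\big(C_ix+\bar C_i\E[x]+D_iu+\bar D_i\E[u]\big)\dd W_i\\
&+\sum_{j=1}^l\int_E\big(M_j(e)x(s-)+\bar M_j(e)\E[x]+N_j(e)u+\bar N_j(e)\E[u]\big)\widetilde\mu_j(\dd s,\dd e).
\end{aligned}
\end{equation}
With $\zeta=(x^\top,u^\top)^\top$, the cost is
\begin{equation}\label{cost}
J^K(t,x_t;u)=\frac12\E\int_t^\infty e^{2Ks}\Big(\langle H\zeta,\zeta\rangle+\langle\bar H\E[\zeta],\E[\zeta]\rangle\Big)\dd s,
\end{equation}
where $H=\left(\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\right)$ and $\bar H=\left(\begin{smallmatrix}\bar Q&\bar S^\top\\ \bar S&\bar R\end{smallmatrix}\right)$ are symmetric. Throughout, all coefficients are deterministic and independent of time, and $M_j,\bar M_j,N_j,\bar N_j$ are square integrable for $\rho_j$. The space $\cU^K[t,\infty)$ of admissible controls consists of the predictable $u$ with
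$$\|u\|_K^2:=\E\int_t^\infty e^{2Ks}|u(s)|^2\dd s<\infty .$$
The cost is well defined for $K<\kappa$, where $\kappa$ is the dissipation threshold of \cite{WXY}, recalled in \eqref{kappa}.

\medskip
\textbf{Problem (MF-LQ).} Given $K<\kappa$ and $(t,x_t)$, minimize $J^K(t,x_t;\cdot)$ over $\cU^K[t,\infty)$.

\medskip
We study the sets
$$
\begin{aligned}
\cK&:=\{K<\kappa:\ \text{for some }\delta>0,\ J^K(0,0;u)\ge\delta\|u\|_K^2\text{ for all }u\},\\
\cK_-&:=\{K<\kappa:\ \inf\nolimits_uJ^K(t,x_t;u)=-\infty\text{ for all }(t,x_t)\}.
\end{aligned}
$$
For $K\in\cK$ the problem has a unique open-loop optimal control at every initial pair. The set $\cK$ is open, and we call its connected components the \emph{windows} of the problem. Let $\sw(n,m)$ be the supremum of the number of windows over all noises and all coefficients with $n$ states and $m$ controls.

The parameter $K$ comes from \cite{WY,WXY}. Under their Condition (PD), which here reads
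$$R>0,\qquad R+\bar R>0,\qquad H\ge0,\qquad H+\bar H\ge0,$$
Wei, Xu and Yu solve the problem and its Hamiltonian system on an interval of values of $K$, which they locate by means of eigenvalues of the coefficients \cite[Propositions 3.8 and 3.9]{WXY}. Related sufficient conditions on $K$ appear in \cite{HL,WX}. In stochastic LQ theory it is usual to replace definiteness by uniform convexity; see \cite{SLY} and, for jumps, \cite{DWXZ}. On an infinite horizon, solvability has been related to algebraic Riccati equations in \cite{RZ,HLY,SY,LSY,DWuXZ}. Those results treat one fixed weight. It is natural to ask whether a description of the good weights by a few intervals survives the removal of (PD). We show that it does not, and we determine almost exactly how many intervals can be needed.

Our main result, Theorem \ref{th-main}, gives absolute constants $c,C>0$ such that
\begin{equation}\label{main}
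c\,mn\,e^{-C\sqrt{\log m}}\ \le\ \log_2\sw(n,m)\ \le\ C\,mn\qquad(n\ge40,\ 1\le m\le n).
\end{equation}
For $m\le n^{c/\log\log n}$ the factor $e^{-C\sqrt{\log m}}$ can be removed, so the exponent has the exact order $mn$. For larger $m$ this factor is a gap that we have not closed. The examples need only one Poisson random measure. Their running cost is
\begin{equation}\label{simple}
|u|^2+\langle Qx,x\rangle,\qquad Q\text{ diagonal, with one negative and $n-1$ positive diagonal entries}.
\end{equation}
If the sign of that one entry is reversed, then (PD) holds and clearly $\cK=(-\infty,\kappa)$. The windows we construct are separated by points of $\cK_-$. Hence the lower bound also holds for the set of $K$ at which an optimal control exists, and for the set at which the value is finite.

Neither jumps nor a large number of noises is needed for exponential growth. Theorem \ref{th-one} gives at least $2^{n/62-6}$ windows, for $n\ge250$, with a scalar Brownian motion and one control. It gives the same number with two controls and no mean-field terms, which is the classical stochastic model.

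Some noise is necessary. For a deterministic problem with $R>0$, uniform convexity means that a Hamiltonian matrix of size $2n$ has no imaginary eigenvalue \cite{Willems,ZDG}. This allows only $O(n^2)$ windows. The same count shows that a test of this form for our single-control examples, with a matrix affine in $K$, needs size at least $2^{n/4-4}$ (Corollary \ref{cor-test}).

We know of no earlier estimate of the number of windows. The closest observation is an example of de Brusse et al.\ \cite{dB}, in which the optimal feedback of a deterministic discounted regulator is stabilizing on two disjoint intervals of discount factors. That concerns a different property.

Several of our tools are borrowed. The Riccati criterion in Section 2 is a version of those in \cite{SY,LSY}, and uses Yong's decomposition \cite{Yong}. We prove it in order to cover the jumps. The upper bound applies B\'ezout's inequality to optimality conditions, as Fawzi and Safey El Din \cite{FS} do for semidefinite programs. Their matching examples have large algebraic degree, which by itself does not give real sign changes. For the lower bound we make the Riccati equation square a complex number repeatedly. The idea of doubling frequencies on a circle comes from the semidefinite lifts of regular $2^k$-gons in \cite{FSP}. We pack almost $mn$ squarings into one $m\times n$ feedback matrix by means of the induced matchings of Ruzsa and Szemer\'edi \cite{RS}, a device familiar from the subrank of matrix multiplication (see \cite{KMZ}).

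Section 2 fixes the notation and proves the Riccati criterion. Section 3 proves the upper bound and then treats three cases in turn: general noise, a scalar Brownian motion, and no noise. A small example closes the paper.

\section{Preliminaries}

We write $\Sy^n$ for the real symmetric $n\times n$ matrices, $\|\cdot\|$ for the operator norm, and $\ev_a$ for the standard unit vectors. The positive and negative parts of a symmetric matrix or a real number $Y$ are $Y^+,Y^-\ge0$, so that $Y=Y^+-Y^-$.

As in \cite{WXY}, a random vector is split into $\xi^{(1)}=\xi-\E[\xi]$ and $\xi^{(2)}=\E[\xi]$. For each coefficient $\Gamma$ we put $\Gamma^1=\Gamma$ and $\Gamma^2=\Gamma+\bar\Gamma$. Thus $\Gamma^1$ and $\Gamma^2$ may be prescribed independently, and mean-field terms are absent when they agree. The index $\iota$ runs over $\{1,2\}$. With $G_i^\iota=(C_i^\iota,D_i^\iota)$ and $F_j^\iota=(M_j^\iota,N_j^\iota)$, define
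\begin{equation}\label{Psi}
\Psi^\iota(P):=\sum_{i=1}^d(G_i^\iota)^\top PG_i^\iota+\sum_{j=1}^l\int_EF_j^\iota(e)^\top PF_j^\iota(e)\rho_j(\dd e)\in\Sy^{n+m},\qquad P\in\Sy^n.
\end{equation}
If the subscript $11$ denotes the upper left $n\times n$ block, the dissipation threshold is
\begin{equation}\label{kappa}
\kappa:=-\tfrac12\max\Big\{\lambda_{\max}\big(A^2+(A^2)^\top\big),\ \lambda_{\max}\big(A^1+(A^1)^\top+\Psi^1(I)_{11}\big)\Big\}.
\end{equation}

Pairs $\bP=(P^1,P^2)$ of symmetric matrices are ordered componentwise, and $\bI=(I,I)$. We set $\bP[\xi]:=\sum_\iota\E\langle P^\iota\xi^{(\iota)},\xi^{(\iota)}\rangle$ and
$$
\cG_K^\iota(\bP):=\begin{pmatrix}2KP^\iota+P^\iota A^\iota+(A^\iota)^\top P^\iota&P^\iota B^\iota\\(B^\iota)^\top P^\iota&0\end{pmatrix}+\Psi^\iota(P^1).
$$
It\^o's formula for $x^{(1)}$ and the chain rule for $x^{(2)}$ give, for almost all $s$,
\begin{equation}\label{ito}
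\frac{\dd}{\dd s}\Big(e^{2Ks}\bP[x(s)]\Big)=e^{2Ks}\sum_\iota\E\big\langle\cG_K^\iota(\bP)\zeta^{(\iota)}(s),\zeta^{(\iota)}(s)\big\rangle .
\end{equation}
The products of $\zeta^{(1)}$ with $\zeta^{(2)}$ do not appear because they have mean zero.

\subsection{Closed-loop mean-field SDEs with jumps}

For a pair $\Theta=(\Theta^1,\Theta^2)$ of $m\times n$ matrices, consider \eqref{state} with
\begin{equation}\label{feedback}
u(s)=\Theta^1x^{(1)}(s-)+\Theta^2x^{(2)}(s)+v(s),\qquad v\in\cU^K[t,\infty).
\end{equation}
Define a linear operator on $\Sy^n\times\Sy^n$ by
$$
(\cL_{K,\Theta}\bP)^\iota:=\begin{pmatrix}I\\ \Theta^\iota\end{pmatrix}^{\!\top}\cG_K^\iota(\bP)\begin{pmatrix}I\\ \Theta^\iota\end{pmatrix}.
$$
We call $\Theta$ \emph{stabilizing} (at $K$) if all eigenvalues of $\cL_{K,\Theta}$ have negative real part.

\begin{lemma}\label{le-stab}
Let $\cL=\cL_{K,\Theta}$.

{\rm(i)} The maps $e^{s\cL}$, $s\ge0$, preserve the order. The pair $\Theta$ is stabilizing if and only if $\int_0^\infty e^{s\cL}\bI\,\dd s$ converges. This holds if $\cL\bP<0$ for some $\bP\ge0$.

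{\rm(ii)} If $\Theta$ is stabilizing, there is a constant $C$, independent of $t$, such that under \eqref{feedback}
\begin{equation}\label{est}
\|x\|_K^2+\|u\|_K^2\le C\big(e^{2Kt}\E|x_t|^2+\|v\|_K^2\big).
\end{equation}

{\rm(iii)} If $K<\kappa$, then $\Theta=0$ is stabilizing.
\end{lemma}

\begin{proof}
(i) For $v=0$, identity \eqref{ito} is a linear differential equation for the functional $\bP\mapsto e^{2Ks}\bP[x(s)]$. Its solution is
\begin{equation}\label{semigroup}
e^{2Ks}\bP[x(s)]=e^{2Kt}\big(e^{(s-t)\cL}\bP\big)[x_t].
\end{equation}
For $t>0$ the mean and covariance of $x_t$ are arbitrary, so $e^{s\cL}$ preserves the order. Every pair lies between two multiples of $\bI$. Hence the norm of $e^{s\cL}$ is comparable to that of $e^{s\cL}\bI$, which proves the equivalence. If $\bP\ge0$ and $\cL\bP\le-\varepsilon\bI$, then $\varepsilon\int_0^Te^{s\cL}\bI\,\dd s\le\bP-e^{T\cL}\bP\le\bP$ for all $T$.

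(ii) The pair $\bP=\int_0^\infty e^{s\cL}\bI\,\dd s\ge0$ satisfies $\cL\bP=-\bI$. By Young's inequality, the right side of \eqref{ito} is then at most $e^{2Ks}\E(-\frac12|x|^2+C|v|^2)$. Integration bounds $x$, and \eqref{feedback} bounds $u$.

(iii) By \eqref{kappa}, $\cL_{K,0}(\varepsilon I,I)<0$ for small $\varepsilon>0$.
\end{proof}

\subsection{Uniform convexity and algebraic Riccati equations}

We write the Riccati equations in the factorized form
\begin{equation}\label{ARE}
H^\iota+\cG_K^\iota(\bP)=(-\Theta^\iota,\ I)^\top\,\Sigma^\iota\,(-\Theta^\iota,\ I),\qquad\iota=1,2.
\end{equation}
The unknowns are $\bP$, $\Theta$ and $\Sigma=(\Sigma^1,\Sigma^2)\in\Sy^m\times\Sy^m$. A solution is \emph{stabilizing} if its $\Theta$ is.

Suppose that $K<\kappa$ and that a stabilizing solution is given. By Lemma \ref{le-stab}, \eqref{feedback} is a bijection between $u$ and $v$ in $\cU^K[t,\infty)$, and $\|x\|_K<\infty$. Integrate \eqref{ito} up to times $T\to\infty$ along which $e^{2KT}\E|x(T)|^2\to0$. This yields
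\begin{equation}\label{square}
2J^K(t,x_t;u)=e^{2Kt}\bP[x_t]+\int_t^\infty e^{2Ks}\,\Sigma[v(s)]\,\dd s .
\end{equation}

\begin{lemma}\label{le-ift}
Let $(\bP,\Theta,\Sigma)$ solve \eqref{ARE}, with $\Sigma^1$, $\Sigma^2$ and $\cL_{K,\Theta}$ invertible. After any small real or complex perturbation of the symmetric matrices $H^\iota$ and the linear maps $\cG_K^\iota$, the system has exactly one solution near the given one. It depends analytically on the perturbation and is real for real perturbations.
\end{lemma}

\begin{proof}
Write the left side of \eqref{ARE} as $\left(\begin{smallmatrix}a&b^\top\\b&c\end{smallmatrix}\right)$. For invertible $c$, the equation means that $\Sigma^\iota=c$, $\Theta^\iota=-c^{-1}b$ and $a-b^\top c^{-1}b=0$. The differential of the last expression is
$$\delta a+\delta b^\top\Theta^\iota+(\Theta^\iota)^\top\delta b+(\Theta^\iota)^\top\delta c\,\Theta^\iota .$$
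So the derivative of the two reduced equations with respect to $\bP$ is $\cL_{K,\Theta}$, and the implicit function theorem applies.
\end{proof}

\begin{proposition}\label{pr-ric}
Let $K<\kappa$ and $t\ge0$. There is $\delta>0$ with $2J^K(t,0;u)\ge\delta\|u\|_K^2$ for all $u$ if and only if \eqref{ARE} has a stabilizing solution with $\Sigma>0$. Such a solution is unique, and \eqref{feedback} with $v=0$ is the unique optimal control at every initial pair. The set $\cK$ is open.
\end{proposition}

\begin{proof}
Given such a solution, \eqref{square} and \eqref{est} yield uniform convexity and identify the optimal control. They also identify $\bP$ through the optimal values, and $\bP$ determines $\Sigma$ and $\Theta$.

Conversely, assume the inequality, with $\delta\le1$. It passes to later initial times by extending controls by zero, so we may suppose $t>0$. For $\tau\in[0,1]$ let $J_\tau$ be the cost with weights $(1-\tau)\diag(0,I)+\tau H^\iota$. It satisfies the inequality with the same $\delta$. Let $\mathcal T$ be the set of $\tau$ for which the corresponding system \eqref{ARE} has a stabilizing solution with $\Sigma>0$. The triple $(0,0,\bI)$ shows that $0\in\mathcal T$. By Lemma \ref{le-ift}, $\mathcal T$ is open in $[0,1]$.

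To see that $\mathcal T$ is closed, we bound the solutions uniformly. The quadratic forms $J_\tau$ are uniformly bounded in $(x_t,u)$ and uniformly convex in $u$. Therefore the absolute value of the minimum, and the squared norms of the optimal control and state, are at most $C\E|x_t|^2$, with $C$ independent of $\tau$. By \eqref{square} and \eqref{semigroup}, both $\bP$ and $\int_0^\infty e^{s\cL_{K,\Theta}}\bI\,\dd s$ are bounded over $\mathcal T$.

Next fix $\tau\in\mathcal T$. Take $x_t=0$ and $v=\xi\mathbf 1_{(t,t+h]}$ with $\xi\in L^2_{\mathcal F_t}(\Omega;\R^m)$. On $[t,t+h]$ we have $\E|x(s)|^2=O(h)$, whence $\|u\|_K^2\ge he^{2Kt}\E|\xi|^2+o(h)$. By \eqref{square}, $2J_\tau=he^{2Kt}\Sigma[\xi]+o(h)$. Letting $h\to0$ gives $\Sigma\ge\delta\bI$. It now follows from \eqref{ARE} that $\Sigma$ and $\Theta$ are also bounded over $\mathcal T$.

Along a convergent sequence in $\mathcal T$, a subsequence of the solutions thus converges to a solution with $\Sigma\ge\delta\bI$. It is stabilizing by Fatou's lemma and Lemma \ref{le-stab}(i). Hence $\mathcal T=[0,1]$. Finally, $\cK$ is open by Lemma \ref{le-ift}.
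\end{proof}

\section{The Number of Windows of Problem (MF-LQ) with Constant Coefficients}

We begin with the upper bound. The degree of a complex affine algebraic set is understood as the sum of the degrees of its irreducible components. We use two facts from Heintz \cite{Heintz}: one has $\deg(X\cap Y)\le\deg X\cdot\deg Y$, and the Zariski closure of a linear image of $X$ has degree at most $\deg X$.

\begin{proposition}\label{pr-upper}
Let $\bar n=n(n+1)$ and $q=m(2n+m+1)$. Then
$$\sw(n,m)\le1+(q+1)\Delta,\qquad\Delta:=(\bar n+1)(2\bar n+2m+1)\,4^q .$$
\end{proposition}

\begin{proof}
We eliminate the $\bar n$ entries of $\bP$ and keep the $q$ entries of $(\Theta,\Sigma)$. Note that $\cL_{K,0}=\cL_{0,0}+2K\,\mathrm{Id}$. The set
$$\mathcal C=\{(K,\mathcal R)\in\Cx\times\Cx^{\bar n\times\bar n}:\ \cL_{K,0}\mathcal R=\mathrm{Id}\}$$
is an irreducible curve parametrized by $K$. Its degree is at most $\bar n+1$, because on $\mathcal C$ an affine function multiplied by $\det\cL_{K,0}$ is a polynomial in $K$ of at most that degree.

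For $(K,\mathcal R)\in\mathcal C$, the upper left blocks of \eqref{ARE} say that
$$\bP=\mathcal R\big((\Theta^\iota)^\top\Sigma^\iota\Theta^\iota-Q^\iota\big)_{\iota=1,2}.$$
Substitution in the other blocks leaves $q$ scalar equations of degree at most four in $(\mathcal R,\Theta,\Sigma)$. We add a variable $\phi$ and the equation
\begin{equation}\label{phi}
\phi\,\det\Sigma^1\det\Sigma^2\det\cL_{K,\Theta}=1,
\end{equation}
whose degree is at most $2\bar n+2m+1$. These equations define an algebraic set $\mathcal V\subset\mathcal C\times\Cx^{q+1}$ with $\deg\mathcal V\le\Delta$.

For $K\in\cK$, Proposition \ref{pr-ric} gives a point of $\mathcal V$. Denote its last coordinates by $y(K)=(\Theta,\Sigma,\phi)\in\R^{q+1}$. By Lemma \ref{le-ift}, near this point $\mathcal V$ is the graph of a holomorphic function of $K$. So the point lies on a one-dimensional irreducible component $\mathcal V'$ on which $K$ is not constant.

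For each such component and each $k\le q+1$, the projection of $\mathcal V'$ to the $(K,y_k)$-plane lies on a curve $f(K,y_k)=0$. Here $f$ has total degree at most $\deg\mathcal V'$ and positive degree in $y_k$. Let $g(K)$ be the product of the leading coefficients in $y_k$ of all these polynomials. Then $g\not\equiv0$ and $\deg g\le(q+1)\Delta$.

We claim that $g$ vanishes at each boundary point $K_*<\kappa$ of $\cK$. Otherwise $y(K)$ stays bounded as $K\to K_*$ in $\cK$, and along a sequence it converges. The limit gives a solution of \eqref{ARE} at $K_*$ with $\Sigma\ge0$. By \eqref{phi}, in fact $\Sigma>0$ and the limiting operator $\cL_{K_*,\Theta}$ is invertible. Hence $\int_0^\infty e^{s\cL}\bI\,\dd s=-\cL^{-1}\bI$ is bounded along the sequence, and the limit is stabilizing by Fatou's lemma. Thus $K_*\in\cK$, which is impossible because $\cK$ is open. So $\cK$ has at most $(q+1)\Delta$ boundary points in $(-\infty,\kappa)$.
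\end{proof}

The lower bounds will be proved in the following stronger form.

\begin{definition}
A problem \emph{alternates $k$ times} if there are $K_1<\dots<K_{2k}<\kappa$ that belong alternately to $\cK$ and to $\cK_-$, starting with either set.
\end{definition}

Such a problem has at least $k$ windows. The next lemma reduces alternation to a statement about \eqref{ARE}.

\begin{lemma}\label{le-alt}
Let $H^1=H^2=\diag(Q_0,0)$, where $Q_0$ is diagonal with exactly one negative entry. Suppose that \eqref{ARE} has stabilizing solutions at $K_1<\dots<K_{2k}<\kappa$ for which, alternately, $\Sigma>0$ and $\Sigma^2$ has a negative eigenvalue. Then the same state equation, with a suitable running cost \eqref{simple}, alternates $k$ times.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$, the matrix $Q=I+Q_0/\varepsilon$ is as in \eqref{simple}. The resulting cost $J^K_\varepsilon$ satisfies
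$$2\varepsilon J_\varepsilon^K=2J^K+\varepsilon\big(\|x\|_K^2+\|u\|_K^2\big).$$
It is uniformly convex at the points where $\Sigma>0$. At any of the other points, let $\Sigma^2v_0=-av_0$ with $a>0$ and $v_0\ne0$. Use \eqref{feedback} with $x_t=0$ and the deterministic process $v=v_0\mathbf 1_{(t,t+1]}$. By \eqref{square} and \eqref{est},
$$2\varepsilon J^K_\varepsilon(t,0;u)\le(-a+\varepsilon C)\|v\|_K^2 .$$
One choice of $\varepsilon$ makes this negative at all these points and for all $t$. Then, for every $x_t$, the function $\theta\mapsto J^K_\varepsilon(t,x_t;\theta u)$ is a quadratic polynomial with negative leading coefficient.
\end{proof}

\subsection{The case of one Poisson random measure or several Brownian motions}

The feedback in our examples will contain the powers $w,w^2,w^4,\dots$ of a complex number $w$ that moves on a circle as $K$ varies. The quadratic term of \eqref{ARE} produces the squares, and the noise carries each square to the next position. The difficulty is that the maps \eqref{Psi} preserve the order, so the noise must also carry squared moduli. On a circle these are constant, and we shall cancel them exactly.

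\begin{definition}
A \emph{$(p,\nu,m)$-graph} consists of $\nu\ge1$ distinct sets $V_1,\dots,V_\nu\subset\{1,\dots,p\}$, each with one or two elements, and colors $c_1,\dots,c_\nu\in\{1,\dots,m\}$, such that

(a) sets of the same color are disjoint;

(b) if $c\ne c_k$, then $V_k$ is not contained in the union of the sets of color $c$.
\end{definition}

In other words, it is a graph, with loops allowed, whose edges are divided into at most $m$ induced matchings. Fix such a graph and write $V_k=\{a_k,b_k\}$, with $a_k=b_k$ for a loop. Put $f_a=\ev_a+\ii\ev_{p+a}\in\Cx^{2p}$. Define $U_{k,1},U_{k,2}\in\R^{m\times2p}$ and $X_k,L_{k,1},L_{k,2}\in\Sy^{2p}$ by
$$
\begin{gathered}
U_{k,1}=\ev_{c_k}\sum_{a\in V_k}\ev_a^\top,\qquad U_{k,2}=\ev_{c_k}\sum_{a\in V_k}\ev_{p+a}^\top,\\
X_k=2\sum_{a\in V_k}\big(\ev_a\ev_a^\top+\ev_{p+a}\ev_{p+a}^\top\big),\qquad
L_{k,1}+\ii L_{k,2}=\tfrac12\big(f_{a_k}f_{b_k}^\top+f_{b_k}f_{a_k}^\top\big).
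\end{gathered}
$$
The transpose involves no complex conjugation. The matrices $L_{k,j}$ have norm at most $2$ and are supported on the same coordinates as $X_k$. Hence $X_k\pm L_{k,j}$ are positive semidefinite of rank at most four. For $w\in\Cx$ let
$$
Z=Z(w):=\sum_{k=1}^\nu\Big(\re\big(w^{2^{k-1}}\big)U_{k,1}+\im\big(w^{2^{k-1}}\big)U_{k,2}\Big),
$$
and let $Z_1(w)$ be the term with $k=1$, which is real-linear in $w$.

\begin{lemma}\label{le-square}
For each $k$, the number $\tr(X_kZ^\top Z)$ depends only on $|w|$, and
$$\tr\big((L_{k,1}+\ii L_{k,2})Z^\top Z\big)=w^{2^k}.$$
In particular,
\begin{equation}\label{fixed}
Z=Z_1(w)+\sum_{k=1}^{\nu-1}\sum_{j=1}^2\tr(L_{k,j}Z^\top Z)\,U_{k+1,j}.
\end{equation}
\end{lemma}

\begin{proof}
By (a), the entry $(Zf_a)_c$ equals $w^{2^{k-1}}$ if $a$ lies in a set $V_k$ of color $c$, and it is zero if there is no such set. Thus $\tr(X_kZ^\top Z)=2\sum_{a\in V_k}|Zf_a|^2$ depends only on $|w|$. The second trace equals $\sum_c(Zf_{a_k})_c(Zf_{b_k})_c$. By (b), only $c=c_k$ contributes, and its contribution is $(w^{2^{k-1}})^2$.
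\end{proof}

Call a map $P\mapsto\langle Pg,g\rangle hh^\top$, with real vectors $g$ and $h$, \emph{elementary}. If $X,Y\ge0$, then $P\mapsto\tr(XP)Y$ is a sum of $\rank X\cdot\rank Y$ elementary maps. From now on
\begin{equation}\label{nr}
n=2p+8,\qquad r=20(\nu+n+m).
\end{equation}
In the next lemma $\lambda$ plays the role of $-2K$.

\begin{lemma}\label{le-core}
There exist $\beta\ge1$, a diagonal $Q_0\in\Sy^n$ with exactly one negative entry, and maps $\Psi:\Sy^n\to\Sy^{n+m}$ and $\psi:\Sy^n\to\R$ with the following properties.

{\rm(i)} $\Psi$ is a sum of at most $16\nu+8(n+m)$ elementary maps, and $\psi$ is a sum of at most $12$. Moreover, $\Psi(I)\le\beta I$ and $\psi(I)\le\beta$.

{\rm(ii)} Let $\lambda_0=2r\beta+2$. For each $\lambda\in[\lambda_0-1,\lambda_0+1]$ there are $P\in\Sy^n$, $\sigma>0$ and $\Theta_0\in\R^{m\times n}$ with $\|\Theta_0\|\le1$ such that
\begin{equation}\label{core}
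\diag(Q_0-\lambda P,\,0)+\Psi(P)=\sigma\,(-\Theta_0,\ I)^\top(-\Theta_0,\ I),
\end{equation}
and such that $\psi(P)$ is a positive multiple of $\cos\big(2^{\nu+1}\arctan(\lambda-\lambda_0)\big)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the squaring maps.} For $U\in\R^{m\times2p}$ put $\widehat U=\left(\begin{smallmatrix}0&U^\top\\U&0\end{smallmatrix}\right)$. Each $U_{k,j}$ has rank one, and so do $\widehat U_{k,j}^{\,+}$ and $\widehat U_{k,j}^{\,-}$. For $P'\in\Sy^{2p}$ define
$$
\begin{aligned}
\Psi_0(P')&=\sum_{k=1}^{\nu-1}\sum_{j=1}^2\Big(\tr\big((X_k-L_{k,j})P'\big)\widehat U_{k+1,j}^{\,+}+\tr\big((X_k+L_{k,j})P'\big)\widehat U_{k+1,j}^{\,-}\Big),\\
\psi_0(P')&=\tr\big((X_\nu-L_{\nu,1})P'\big).
\end{aligned}
$$
These are sums of at most $16(\nu-1)$ and $4$ elementary maps, respectively. Set $\beta=1+\max\{\|\Psi_0(I)\|,\psi_0(I)\}$, which fixes $\lambda_0$. Then fix $\eta>0$ so small that $(\lambda_0+1)\|Z(w)\|\le1$ whenever $|w|=\eta$. On this circle Lemma \ref{le-square} gives
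\begin{equation}\label{oncircle}
\Psi_0(Z^\top Z)=T+\widehat{Z_1(w)}-\widehat Z,\qquad\psi_0(Z^\top Z)=\tau-\re\big(w^{2^\nu}\big),
\end{equation}
where
$$T=\sum_{k=1}^{\nu-1}\sum_{j=1}^2\tr(X_kZ^\top Z)\big(\widehat U_{k+1,j}^{\,+}+\widehat U_{k+1,j}^{\,-}\big),\qquad\tau=\tr(X_\nu Z^\top Z)$$
do not depend on $w$.

\emph{Step 2: motion along the circle.} With $y=\lambda-\lambda_0\in[-1,1]$, let
$$w=\eta\,\frac{(1+\ii y)^2}{1+y^2}=\eta\,e^{2\ii\arctan y},\qquad\sigma=\frac{1+y^2}{\lambda^4},\qquad P'=-\sigma\lambda Z^\top Z,$$
and put
$$Y(\lambda)=\sigma\Big(\diag(0,I_m)+\lambda T+\lambda\widehat{Z_1(w)}\Big),\qquad b(\lambda)=\sigma\lambda\tau .$$
Since $(\lambda Z,I)^\top(\lambda Z,I)=\diag(\lambda^2Z^\top Z,I)+\lambda\widehat Z$, we obtain from \eqref{oncircle}
\begin{equation}\label{reduced}
\begin{aligned}
\diag(-\lambda P',0)+\Psi_0(P')+Y(\lambda)&=\sigma(\lambda Z,\ I)^\top(\lambda Z,\ I),\\
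\psi_0(P')+b(\lambda)&=\sigma\lambda\,\eta^{2^\nu}\cos\big(2^{\nu+1}\arctan y\big).
\end{aligned}
\end{equation}
Both $1+y^2$ and $(1+y^2)w$ are quadratic polynomials in $\lambda$. So $\lambda^4Y(\lambda)$ and $\lambda^4b(\lambda)$ are polynomials of degree at most three, and there are constant $Y_j\in\Sy^{2p+m}$ and $b_j\in\R$ with
$$Y(\lambda)=\sum_{j=1}^4\lambda^{-j}Y_j,\qquad b(\lambda)=\sum_{j=1}^4\lambda^{-j}b_j .$$

\emph{Step 3: eight more states generate $Y(\lambda)$ and $b(\lambda)$.} Write a state as $x=(x',\xi_1,\dots,\xi_4,\tilde\xi_1,\dots,\tilde\xi_4)$ with $x'\in\R^{2p}$, and let $\zeta'=(x',u)$. For any $P\in\Sy^n$, let $P'$ be its block belonging to $x'$, and let $\pi_j,\tilde\pi_j$ be its diagonal entries belonging to $\xi_j,\tilde\xi_j$. Choose $\gamma>0$ with $\sum_j(Y_j^++Y_j^-)\le\gamma I$ and $\sum_j|b_j|\le\gamma$. Define
$$
\begin{aligned}
\langle\Psi(P)\zeta,\zeta\rangle&=\Big\langle\Big(\Psi_0(P')+\frac1\gamma\sum_{j=1}^4(\pi_jY_j^++\tilde\pi_jY_j^-)\Big)\zeta',\zeta'\Big\rangle+\sum_{j=1}^3\big(\pi_j\xi_{j+1}^2+\tilde\pi_j\tilde\xi_{j+1}^2\big),\\
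\psi(P)&=\psi_0(P')+\frac1\gamma\sum_{j=1}^4(\pi_jb_j^++\tilde\pi_jb_j^-),\qquad\quad
\langle Q_0x,x\rangle=\gamma\big(\xi_1^2-\tilde\xi_1^2\big).
\end{aligned}
$$
We have added at most $8(2p+m)+6$ elementary maps to $\Psi_0$, and at most $8$ to $\psi_0$. With the choices of $\beta$ and $\gamma$, this proves (i).

For (ii), let $P$ have the block $P'$ of Step 2, the diagonal entries $\pi_j=\gamma\lambda^{-j}$ and $\tilde\pi_j=-\gamma\lambda^{-j}$, and zeros elsewhere. Let $\Theta_0=(-\lambda Z,0)$, so that $\|\Theta_0\|\le1$. On the left of \eqref{core}, the coefficient of $\xi_1^2$ is $\gamma-\lambda\pi_1=0$, and that of $\xi_{j+1}^2$ is $\pi_j-\lambda\pi_{j+1}=0$. The coefficients of the $\tilde\xi_j^2$ vanish likewise. The two sums with the factor $1/\gamma$ equal $Y(\lambda)$ and $b(\lambda)$. Thus (ii) reduces to \eqref{reduced}.
\end{proof}

\begin{proposition}\label{pr-graph}
Suppose that a $(p,\nu,m)$-graph exists, and let $n,r$ be as in \eqref{nr}. There is a problem with $n$ states, zero drift and a running cost \eqref{simple} that alternates $2^{\nu-1}$ times, in each of the following forms:

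{\rm(A)} with $m$ controls;

{\rm(B)} with $m+1$ controls and no mean-field terms.

\noindent The noise may be taken to be $r$ Brownian motions. It may also be taken to be a single Poisson random measure, with any L\'evy measure that has $r$ disjoint sets of finite positive mass.
\end{proposition}

\begin{proof}
Take $A^\iota=0$, $B^\iota=0$ and $H^\iota=\diag(Q_0,0)$. We prescribe the maps \eqref{Psi} as
$$
\begin{aligned}
&\text{(A)}\qquad\Psi^1(P)=\Psi(P),\qquad\Psi^2(P)=\psi(P)\diag(0,I_m);\\
&\text{(B)}\qquad\Psi^1(P)=\Psi^2(P)=\diag\big(\Psi(P),\psi(P)\big).
\end{aligned}
$$
In both cases $\Psi^\iota(I)\le\beta I$, and at most $r$ elementary maps are involved in total. After rescaling and adding zero terms, we can write
\begin{equation}\label{gh}
\Psi^\iota(P)=\sum_{i=1}^r\langle Pg_i,g_i\rangle\,h_i^\iota(h_i^\iota)^\top,\qquad|g_i|^2=\frac1r,
\end{equation}
with $h_i^1=h_i^2$ in case (B). These maps are realized by the Brownian coefficients $G_i^\iota=g_i(h_i^\iota)^\top$. If $E_1,\dots,E_r$ are disjoint sets of finite positive $\rho_1$-mass, they are also realized by the single jump coefficient
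$$F_1^\iota(e)=\sum_{i=1}^r\rho_1(E_i)^{-1/2}\,\mathbf 1_{E_i}(e)\,g_i(h_i^\iota)^\top .$$

Let $|\lambda-\lambda_0|\le1$ and $K=-\lambda/2$. Since $\kappa\ge-\beta/2$ and $\lambda>2\beta$, we have $K<\kappa$. By \eqref{core}, the following are solutions of \eqref{ARE}:
$$
\begin{aligned}
&\text{(A)}\qquad\bP=(P,\ Q_0/\lambda),\qquad\Theta=(\Theta_0,\ 0),\qquad\Sigma=\big(\sigma I_m,\ \psi(P)I_m\big);\\
&\text{(B)}\qquad P^\iota=P,\qquad\Theta^\iota=\begin{pmatrix}\Theta_0\\0\end{pmatrix},\qquad\Sigma^\iota=\diag\big(\sigma I_m,\psi(P)\big).
\end{aligned}
$$
They are stabilizing, because $\|\Theta^\iota\|\le1$ gives $\cL_{K,\Theta}\bI\le(2\beta-\lambda)\bI<0$. At the $2^\nu$ points
\begin{equation}\label{points}
\lambda=\lambda_0+\tan\frac{j\pi}{2^{\nu+1}},\qquad-2^{\nu-1}<j\le2^{\nu-1},
\end{equation}
the sign of $\psi(P)$ is $(-1)^j$. Lemma \ref{le-alt} completes the proof.
\end{proof}

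In these examples $\kappa\le0$. We may therefore add state coordinates with $\dd x_i=0$, and control coordinates that do not enter \eqref{state}, all with unit weight, without changing $\kappa$, $\cK$ or $\cK_-$. So the dimensions can be increased at will.

It remains to choose the graph. We use two published results.

\begin{itemize}
\item (Behrend \cite{Behrend}) There is $C>0$ such that, for every $k\ge1$, some $\mathcal B\subset\{1,\dots,k\}$ with $|\mathcal B|\ge ke^{-C\sqrt{\log k}}$ contains no nontrivial three-term arithmetic progression.
\item (Fischer et al.\ \cite{FLNRRS}) There is $c>0$ such that, for all large $p$, some graph on $p$ vertices is the edge-disjoint union of at least $p^{c/\log\log p}$ induced matchings, each with at least $cp$ edges.
\end{itemize}

\begin{theorem}\label{th-main}
There are absolute constants $c,C>0$ with the following properties.

{\rm(i)} For $n\ge10$, $\ \sw(n,1)\ge2^{\lfloor n/2\rfloor-5}$.

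{\rm(ii)} For $n\ge40$ and $1\le m\le n$, $\ c\,mn\,e^{-C\sqrt{\log m}}\le\log_2\sw(n,m)\le Cmn$.

{\rm(iii)} For $n\ge40$ and $1\le m\le n^{c/\log\log n}$, $\ c\,mn\le\log_2\sw(n,m)\le Cmn$.

\noindent Each lower bound on $\sw$ is realized by a problem that alternates at least that many times, has zero drift and a running cost \eqref{simple}, and is driven by one Poisson random measure.
\end{theorem}

\begin{proof}
For $m\le n$ we have $q\le4mn$ in Proposition \ref{pr-upper}, which gives the upper bounds. For the lower bounds we apply Proposition \ref{pr-graph}(A) with $p=\lfloor n/2\rfloor-4$.

(i) The loops $V_k=\{k\}$, all of one color, form a $(p,p,1)$-graph.

(ii) We use the construction of \cite{RS}. Let $k=\min\{m,\lfloor p/5\rfloor\}$, and let $\mathcal B\subset\{1,\dots,k\}$ be Behrend's set. Take left vertices $1,\dots,2k$ and right vertices $1,\dots,3k$. For each color $a\in\{1,\dots,k\}$ and each $b\in\mathcal B$, join the left vertex $a+b$ to the right vertex $a+2b$. These $k|\mathcal B|$ edges are distinct, and (a) holds.

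Suppose that both ends of the edge $(a',b')$ are covered by the color $a$. Then $a'+b'=a+b_1$ and $a'+2b'=a+2b_2$ with $b_1,b_2\in\mathcal B$. Hence $b'+b_1=2b_2$, so $b'=b_1$ and $a'=a$. This proves (b).

Now take $\lfloor p/(5k)\rfloor\ge p/(10k)$ disjoint copies, with the same colors. They form a $(p,\nu,m)$-graph with $\nu\ge p|\mathcal B|/10$. For $n\ge40$ we have $p\ge n/3$, $k\ge m/30$ and $\nu\ge2$. Therefore
$$\nu-1\ge\frac\nu2\ge\frac{mn}{1800}\,e^{-C\sqrt{\log m}}.$$

(iii) For large $n$, and a small enough $c$ in the statement, the graph of Fischer et al.\ on $p$ vertices has at least $m$ matchings. Keeping $m$ of them gives a $(p,\nu,m)$-graph in which $\nu$ is at least a constant multiple of $mn$. The finitely many remaining $n$ are covered by (ii), after decreasing $c$.
\end{proof}

\begin{remark}
The failure of (PD) can be moved entirely into the cross term. Let $-a$ be the negative entry of $Q$ in \eqref{simple}, and let it belong to the coordinate $x_1$. Introduce one more control $u_0$, absent from \eqref{state}, and add $(u_0+\sqrt{a+1}\,x_1)^2$ to the running cost. Now $R=I$, $Q>0$, and $S$ has one nonzero entry. The substitution $u_0\mapsto u_0+\sqrt{a+1}\,x_1(\cdot-)$ is a bijection of the admissible controls, and it is a bounded linear isomorphism when $x_t=0$. So $\cK$ and $\cK_-$ do not change.
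\end{remark}

\begin{remark}
The examples are badly conditioned. The quantity whose sign alternates in \eqref{reduced} contains the factor $\eta^{2^\nu}$, and the $\varepsilon$ in Lemma \ref{le-alt} is chosen after it. We make no claim about the number of windows under a prescribed bound on the coefficients together with a prescribed margin of convexity.
\end{remark}

\subsection{The case of a one-dimensional Brownian motion}

We now replace the $r$ independent noises by a single one. Each noise is passed through a fast auxiliary state, and widely separated relaxation rates remove the correlations between these states.

\begin{theorem}\label{th-one}
For every $n\ge250$ there is a problem with $n$ states, one control, $d=1$, no jumps and a running cost \eqref{simple} that alternates at least $2^{n/62-6}$ times. The same holds with two controls and no mean-field terms.
\end{theorem}

\begin{proof}
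Let $p=\lfloor(n-188)/62\rfloor\ge1$. Start from construction (A) or (B) in the proof of Proposition \ref{pr-graph} for the $(p,p,1)$-graph of loops. It has $2p+8$ states, and $r=60p+180$. Add states $\chi_1,\dots,\chi_r$, which makes $62p+188\le n$ states in all. With $g_i,h_i^\iota$ from \eqref{gh} and $\alpha_i=\theta^i$, $\theta>1$, consider
\begin{equation}\label{onebm}
\dd x=\sum_{i=1}^r\sqrt{2\alpha_i}\,g_i\chi_i\,\dd W,\qquad
\dd\chi_i=-\alpha_i\chi_i\,\dd s+\sum_\iota\langle h_i^\iota,\zeta^{(\iota)}\rangle\,\dd W .
\end{equation}
Here $\zeta=(x,u)$ as before, and the running cost is still $\langle Q_0x,x\rangle$. In case (B) there are no mean-field terms.

Fix one of the points \eqref{points}, and let $K=-\lambda/2$. We look for a solution of the Riccati equations of \eqref{onebm} with matrices $\diag(P^\iota,\Xi)$ and feedbacks $(\Theta^\iota,0)$. For this form the blocks that couple $\chi$ with $\zeta$ vanish on both sides. For both values of $\iota$, the block belonging to $\chi$ reads
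$$\Xi_{ij}=\frac{2\sqrt{\alpha_i\alpha_j}}{\lambda+\alpha_i+\alpha_j}\,\langle P^1g_i,g_j\rangle .$$
The block belonging to $\zeta$ is the earlier system \eqref{ARE}, with $\Psi^\iota(P^1)$ replaced by $\sum_{i,j}\Xi_{ij}h_i^\iota(h_j^\iota)^\top$.

As $\theta\to\infty$, the fraction above tends to $1$ if $i=j$ and to $0$ otherwise. So the new linear maps of $P^1$ converge to \eqref{gh}. At the points \eqref{points} the earlier solutions are stabilizing and have invertible $\Sigma^\iota$. By Lemma \ref{le-ift}, for one large $\theta$ the new system has solutions at all these points, and each $\Sigma^\iota$ has the same inertia as before. Since $\lambda>2r\beta$, we may also assume $r\beta(1+\|\Theta^\iota\|^2)<\lambda$.

It remains to check dissipation and stability. By the Cauchy--Schwarz inequality and \eqref{gh},
$$\Big|\sum_i\sqrt{2\alpha_i}\,g_i\chi_i\Big|^2\le2\sum_i\alpha_i\chi_i^2,\qquad
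\sum_i\langle h_i^\iota,\zeta\rangle^2=r\langle\Psi^\iota(I)\zeta,\zeta\rangle\le r\beta|\zeta|^2 .$$
The first of these terms is absorbed by the drift of $\chi$. Hence the threshold of \eqref{onebm} satisfies $0\ge\kappa\ge-r\beta/2>K$. For the same reason, the $\iota$-th component of $\cL\bI$ for the closed loop, as a quadratic form in $(x,\chi)$, is at most
$$-\lambda\big(|x|^2+|\chi|^2\big)+r\beta\big(1+\|\Theta^\iota\|^2\big)|x|^2 .$$
This is negative definite, so the solutions are stabilizing. Lemma \ref{le-alt} gives $2^{p-1}\ge2^{n/62-6}$ alternations. Finally, we increase the number of states to $n$ as before.
\end{proof}

By Proposition \ref{pr-upper}, the largest number of windows in each of these two classes is therefore $2^{\Theta(n)}$.

\subsection{The case without noise}

The comparison with deterministic problems is a routine consequence of the classical Hamiltonian matrix test and the following count.

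\begin{lemma}\label{le-pencil}
Let $\mathcal H_0,\mathcal H_1\in\Cx^{k\times k}$. The set of $K<\kappa$ for which $\mathcal H_0+K\mathcal H_1$ has no eigenvalue on the imaginary axis has at most $2k^2$ connected components.
\end{lemma}

\begin{proof}
The real and imaginary parts of $\det(\ii\omega I-\mathcal H_0-K\mathcal H_1)$ are polynomials of degree at most $k$ in $(K,\omega)\in\R^2$. By Milnor's theorem \cite{Milnor}, the common zero set of such polynomials has at most $k(2k-1)$ components. Each projects onto an interval or a point of the $K$-axis. Removing these from $(-\infty,\kappa)$ leaves at most $k(2k-1)+1\le2k^2$ components.
\end{proof}

\begin{proposition}\label{pr-det}
If all diffusion and jump coefficients in \eqref{state} vanish, then there are at most $32n^2$ windows, for every $m$.
\end{proposition}

\begin{proof}
Now \eqref{ARE} consists of two separate deterministic Riccati equations, with $\Sigma^\iota=R^\iota$. Unless $R^1,R^2>0$, the set $\cK$ is empty. So assume $R^1,R^2>0$, and put $\mathcal A^\iota=A^\iota-B^\iota(R^\iota)^{-1}S^\iota$ and $\mathcal Q^\iota=Q^\iota-(S^\iota)^\top(R^\iota)^{-1}S^\iota$.

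For $K<\kappa$ the matrix $A^\iota+KI$ is stable, so $(\mathcal A^\iota+KI,B^\iota)$ is stabilizable. Under this condition, the $\iota$-th equation has a stabilizing solution if and only if
$$\begin{pmatrix}\mathcal A^\iota+KI&-B^\iota(R^\iota)^{-1}(B^\iota)^\top\\-\mathcal Q^\iota&-(\mathcal A^\iota+KI)^\top\end{pmatrix}$$
has no eigenvalue on the imaginary axis \cite[Chapter 13]{ZDG}. Apply Lemma \ref{le-pencil} to the direct sum of these two matrices, for which $k=4n$.
\end{proof}

\begin{corollary}\label{cor-test}
For every $n\ge10$ there is a problem with $n$ states, one control and a running cost \eqref{simple} with the following property. If $\mathcal H_0,\mathcal H_1\in\Cx^{k\times k}$ are such that
$$\cK=\{K<\kappa:\ \mathcal H_0+K\mathcal H_1\text{ has no eigenvalue on the imaginary axis}\},$$
then $k\ge2^{n/4-4}$.
\end{corollary}

\begin{proof}
For the problem of Theorem \ref{th-main}(i), Lemma \ref{le-pencil} gives $2k^2\ge2^{\lfloor n/2\rfloor-5}$.
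\end{proof}

The matrices in this corollary may depend on the coefficients in any way. We end with a small instance of a disconnected $\cK$, which isolates the mechanism of Step 3 in Lemma \ref{le-core}.

\begin{example}
Let $n=2$ and $m=d=1$, and consider
$$\dd x_1=u\,\dd W,\qquad\dd x_2=x_1\,\dd W,\qquad J^K=\frac12\E\int_t^\infty e^{2Ks}\big(u^2-5x_1^2+6x_2^2\big)\dd s .$$
Here $\kappa=-\frac12$. For zero initial state and $\lambda=-2K>1$, the It\^o isometry gives $\|x_1\|_K^2=\|u\|_K^2/\lambda$ and $\|x_2\|_K^2=\|u\|_K^2/\lambda^2$. Hence
$$2J^K(t,0;u)=\frac{(\lambda-2)(\lambda-3)}{\lambda^2}\,\|u\|_K^2 .$$
Thus $\cK=(-\infty,-\frac32)\cup(-1,-\frac12)$, while $(-\frac32,-1)\subset\cK_-$. A chain of this kind with $n$ states produces a polynomial of degree at most $n$ in $1/\lambda$, and so only $O(n)$ windows. The exponential count in Theorem \ref{th-main} comes from the quadratic term of the Riccati equation, which vanishes here because $\Theta=0$.
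\end{example}

\begin{thebibliography}{99}

\bibitem{RZ} M. Ait Rami and X. Y. Zhou, \emph{Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls}, IEEE Trans. Automat. Control, 45 (2000), 1131--1143.

\bibitem{Behrend} F. A. Behrend, \emph{On sets of integers which contain no three terms in arithmetical progression}, Proc. Natl. Acad. Sci. USA, 32 (1946), 331--332.

\bibitem{dB} J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan and D. Ne\v si\'c, \emph{Discounted LQR: stabilizing (near-)optimal state-feedback laws}, arXiv:2508.19599 (2025).

\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, \emph{Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach}, arXiv:2605.13204 (2026).

\bibitem{DWuXZ} K. Ding, F. Wu, J. Xiong and X. Zhang, \emph{Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system}, arXiv:2607.24004 (2026).

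\bibitem{FS} H. Fawzi and M. Safey El Din, \emph{A lower bound on the positive semidefinite rank of convex bodies}, SIAM J. Appl. Algebra Geom., 2 (2018), 126--139.

\bibitem{FSP} H. Fawzi, J. Saunderson and P. A. Parrilo, \emph{Equivariant semidefinite lifts of regular polygons}, Math. Oper. Res., 42 (2017), 472--494.

\bibitem{FLNRRS} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky, \emph{Monotonicity testing over general poset domains}, Proc. 34th ACM Symposium on Theory of Computing (2002), 474--483.

\bibitem{Heintz} J. Heintz, \emph{Definability and fast quantifier elimination in algebraically closed fields}, Theoret. Comput. Sci., 24 (1983), 239--277.

\bibitem{HL} T. Hua and P. Luo, \emph{Infinite horizon McKean--Vlasov FBSDEs and applications to mean field control problems}, arXiv:2403.14396 (2024).

\bibitem{HLY} J. Huang, X. Li and J. Yong, \emph{A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon}, Math. Control Relat. Fields, 5 (2015), 97--139.

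\bibitem{KMZ} S. Kopparty, G. Moshkovitz and J. Zuiddam, \emph{Geometric rank of tensors and subrank of matrix multiplication}, Discrete Anal. (2023), Paper No. 1.

\bibitem{LSY} X. Li, J. Shi and J. Yong, \emph{Mean-field linear-quadratic stochastic differential games in an infinite horizon}, ESAIM Control Optim. Calc. Var., 27 (2021), 81.

\bibitem{Milnor} J. Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc., 15 (1964), 275--280.

\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi, \emph{Triple systems with no six points carrying three triangles}, Colloq. Math. Soc. J\'anos Bolyai, 18 (1978), 939--945.

\bibitem{SLY} J. Sun, X. Li and J. Yong, \emph{Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems}, SIAM J. Control Optim., 54 (2016), 2274--2308.

\bibitem{SY} J. Sun and J. Yong, \emph{Stochastic linear quadratic optimal control problems in infinite horizon}, Appl. Math. Optim., 78 (2018), 145--183.

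\bibitem{WX} Q. Wei and Y. Xu, \emph{Infinite horizon linear quadratic mean field problems with common noise and regime switching via conditional McKean--Vlasov FBSDEs}, arXiv:2511.17023 (2025).

\bibitem{WXY} Q. Wei, Y. Xu and Z. Yu, \emph{Infinite horizon mean-field linear quadratic optimal control problems with jumps and the related Hamiltonian systems}, arXiv:2311.07018 (2023).

\bibitem{WY} Q. Wei and Z. Yu, \emph{Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients}, SIAM J. Control Optim., 59 (2021), 2594--2623.

\bibitem{Willems} J. C. Willems, \emph{Least squares stationary optimal control and the algebraic Riccati equation}, IEEE Trans. Automat. Control, 16 (1971), 621--634.

\bibitem{Yong} J. Yong, \emph{Linear-quadratic optimal control problems for mean-field stochastic differential equations}, SIAM J. Control Optim., 51 (2013), 2809--2838.

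\bibitem{ZDG} K. Zhou, J. C. Doyle and K. Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.

\end{thebibliography}
\end{document}
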